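# Exact approximation thresholds for the deployment of an unreliable sensor network

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a team of robotic sensors with lossy links can be deployed in polynomial time. Each robot selects one of finitely many sites, takes one noisy reading of each of several independent Gaussian fields, and sends a packet that arrives with probability at most $q$, independently of the others. The objective is the expected mutual information. For arbitrary covariances, an unrestricted number of fields, and signal-to-noise ratios at most $s$, the approximation threshold is
$$\frac{\mathbb E\log(1+s\Pi_q)}{q\log(1+s)},\qquad \Pi_q\sim\operatorname{Poisson}(q),$$
assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. This exceeds the standard guarantee $1-1/e$ whenever $q<1$ or $s<\infty$, and tends to one as $q\to0$. The reason is that the discrete Hessians of Gaussian information are negative semidefinite. For objectives assembled from copies of any fixed monotone submodular function, we show, under the same complexity assumption, that this property is necessary and sufficient for the threshold to tend to one. The property can fail once a packet carries two correlated readings. With no bound on the readings per packet or on $s$, the threshold is $1-1/e$ for every $q$.

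## 1. Introduction

A sensor network that loses packets should be positioned with those losses in mind. Cortés [1] asked for the deployment that delivers the most information, on average, to a fusion center that hears from a random subset of the robots. He used the covering radius as a proxy for estimation error, found a convex structure on a segment, and solved several cases. He left open the design of coordination algorithms, the treatment of higher dimensions, and the case of repeated measurements.

We study these questions for the mutual information itself, with Gaussian fields on an arbitrary finite set of sites. One might expect random losses to make the optimization harder. We show that they make it easier, determine by how much, and identify the property of the objective that is responsible.

*Literature review.* Frasca et al. [2] continued the study of the covering radius on a segment. Work on information objectives rests mainly on submodularity [3], which survives averaging over failures [4]. It yields the ratio $1-1/e$, with or without failures [5–8], and the ratio $1/2$ for deployments that no single robot can improve [9]. Better guarantees are known for objectives of small curvature [10], and for D-optimal design when the measurements far outnumber the parameters [11]. Neither condition follows from a low delivery rate. Approximate design criteria for missing observations are developed in [12, 13].

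Two lines of work are closest to ours. Barman, Fawzi and Fermé [14], extending Dudycz et al. [15], found the approximation threshold for sums of concave functions of coverage counts, including the value $(1-e^{-q})/q$ for unreliable coverage. Their setting contains the fields that consist of one random variable, seen equally from some sites and not at all from the others. Our constant has the form of their Poisson concavity ratio, and the hardness half of Theorem 5.2 is essentially theirs. Their algorithm uses a linear program in the counts, which is unavailable for general covariances. Dughmi, Roughgarden and Yan [16], working on auctions, observed that negative semidefinite discrete Hessians make Poisson rounding concave, and verified this for sums of matroid rank functions. We use their principle. Gaussian information lies outside their class (Remark 4.2).

*Statement of contributions.* Let $\Pi_q$ be a Poisson variable of mean $q$, and define
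$$\alpha(q,s)=\frac{\mathbb E\log(1+s\Pi_q)}{q\log(1+s)},\qquad \alpha(q,\infty)=\frac{1-e^{-q}}{q}.$$
We give a randomized polynomial-time coordination algorithm with ratio $\alpha(q,s)-\varepsilon$ for arbitrary covariances, when each robot reads each field once. For example, $\alpha(1,1)\approx0.83$, $\alpha(1/2,10)\approx0.84$ and $\alpha(1/10,\infty)\approx0.95$. The ratio is optimal when the number of fields is unrestricted (Theorem 5.2), also in the failure model of [1]. For $q<1$, every deployment that no single robot can improve achieves the fraction $1/(1-\log(1-q))$ of the optimum (Theorem 5.5).

We then prove a converse. For objectives built from copies of a fixed monotone submodular function, either the Hessian condition holds and the threshold is $(1-e^{-q})/q$, or the threshold stays bounded away from one (Theorem 5.6). As a consequence, it matters whether correlated readings travel together or separately (Theorem 5.7). Table 1 collects the Gaussian results.

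| Fields | Readings per robot and field | Signal-to-noise bound | Threshold |
|---|---|---|---|
| any number | 1 | $s$ | $\alpha(q,s)$ |
| one | 1 | $s\ge1$ | between $1-q/2$ and $1-cq$ |
| any number | $r$, sent separately | none | $1-qr/2+O(q^2r^2)$ |
| any number | 2, sent together | none | at most $1-c$ |
| any number | any number, sent together | none | $1-1/e$ |

Table 1: Approximation thresholds for arbitrary covariances. Here $c>0$ is an absolute constant. The upper bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

*Organization.* Section 2 gathers background, and Section 3 formulates the problem. Section 4 builds a concave surrogate for the objective. Section 5 derives the algorithm and the thresholds. Section 6 lists what remains open.

## 2. Preliminaries

Let $E$ be a finite set and $\{e_x\}_{x\in E}$ the canonical basis of $\mathbb R^E$. A multiset is a vector $N\in\mathbb Z_{\ge0}^E$, and sets are identified with their indicator vectors. For $z\in\mathbb R^E_{\ge0}$, the random multiset $\Pi_z$ has independent Poisson coordinates with means $z_x$. Logarithms are natural.

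### 2.1. Utilities and Poisson extensions

For a function $f$ on multisets, write $\Delta_xf(N)=f(N+e_x)-f(N)$. Its *discrete Hessian* at $N$ is the matrix $H_N(x,y)=\Delta_x\Delta_yf(N)$. We call $f$ a *utility* if $f(0)=0$, all $\Delta_xf$ are nonnegative, and all entries of all $H_N$ are nonpositive. A utility satisfies
$$f(N+N')-f(N)\le\sum_xN'_x\,\Delta_xf(N).\tag{1}$$

A monotone submodular set function $h$ with $h(\emptyset)=0$ is regarded as the utility $N\mapsto h(\operatorname{supp}N)$. In particular, each utility $f$ gives a utility $\bar f(N)=f(\operatorname{supp}N)\le f(N)$. A *coverage function* is a nonnegative combination of set functions $S\mapsto\mathbf 1[S\cap A\ne\emptyset]$.

Let $S(u)$ contain each $x$ independently with probability $u_x$. The multilinear function $\mathbb Ef(S(u))$ is nondecreasing and has nonpositive second derivatives. It is therefore concave along rays from the origin, so
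$$\mathbb Ef(S(\beta u))\ge\beta\,\mathbb Ef(S(u)),\qquad 0\le\beta\le1.\tag{2}$$

The *Poisson extension* of $f$ is $\Phi_f(z)=\mathbb Ef(\Pi_z)$. By (1), $f$ grows at most linearly, and termwise differentiation gives
$$\partial_x\Phi_f(z)=\mathbb E\,\Delta_xf(\Pi_z),\qquad\nabla^2\Phi_f(z)=\mathbb E\,H_{\Pi_z}.\tag{3}$$
We call a utility *H-concave* if every $H_N$ is negative semidefinite. For set functions, this is the condition used in [16].

**Lemma 2.1.** *(i) If $f$ is H-concave, then $\Phi_f$ and $\Phi_{\bar f}$ are concave. (ii) If a monotone submodular set function $h$ is not H-concave, then $v^T\nabla^2\Phi_h(z)v>0$ for some positive vector $z$ and some integer vector $v$.*

*Proof.* For (i), the claim about $\Phi_f$ follows from (3). Let $S=\operatorname{supp}N$. The Hessian of $\bar f$ at $N$ vanishes in the rows and columns indexed by $S$. On the remaining indices it agrees with $H_S$ off the diagonal, and its diagonal entries are
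$$-\Delta_xf(S)=H_S(x,x)-\Delta_xf(S+e_x)\le H_S(x,x).$$
Hence $\bar f$ is H-concave, and (3) applies again.

For (ii), choose a set $S$ and an integer vector $v$ with $v^TH_Sv>0$. By (3), $\nabla^2\Phi_h(z)\to H_S$ as $z$ tends to infinity on $S$ and to zero elsewhere. □

### 2.2. Hardness results

We use two known results.

**Theorem 2.2** ([17]; [18, Proposition 3.2]). *For each $\varepsilon\in(0,1/e)$ there is an integer $D$ with the following property. Given an integer $m$ and a family of subsets of a finite set $U$, each of size $|U|/m$, with every point in at most $D$ of them, it is NP-hard to distinguish between:*

- *(yes) some $m$ of the sets partition $U$;*
- *(no) for every $j$, any $j$ of the sets cover at most the fraction $1-e^{-j/m}+\varepsilon$ of $U$.*

The statement in [18] covers $j\le Mm$ for any constant $M$. With $M=\log(1/\varepsilon)$, the bound is trivial for larger $j$. The bound $D$ is needed only in Theorem 5.7(iii). It comes from Feige's reduction, which underlies both references: a point lies in at most one set for each prover and answer, and the numbers of provers and answers depend only on $\varepsilon$.

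**Theorem 2.3** ([19]). *There is $\delta>0$ such that, given a graph of maximum degree three and an integer $m$, it is NP-hard to distinguish whether its largest independent set has size at least $m$ or at most $(1-\delta)m$. The same holds for its largest cut.*

## 3. Problem statement

Robot $i\in\{1,\dots,n\}$ chooses an action from a finite set $Q_i$, which lists the sites it can reach. We treat the $Q_i$ as disjoint and write $Q$ for their union. Different actions may refer to the same site, so robots may form clusters. A *deployment* is a tuple $P=(p_1,\dots,p_n)\in\prod_iQ_i$.

Action $x$ produces $r$ readings $(x,1),\dots,(x,r)$, and $E$ is the set of all possible readings. Unless stated otherwise, $r=1$ and $E=Q$. For $r>1$, the readings are either *separate*, with one packet each, or *bundled* in one packet. Packets arrive independently, and those of action $x$ arrive with probability $q_x\in(0,q]$.

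Let $S_P$ be the random set of delivered readings. Given a utility $f$, the objective is
$$\mathcal I(P)=\mathbb Ef(S_P),\qquad\mathcal I^*=\max_P\mathcal I(P).$$
A *Gaussian utility* has the form
$$f(N)=\frac12\sum_{\ell=1}^Lw_\ell\log\det\big(I+\operatorname{diag}(N)\,C^\ell\big),\tag{4}$$
where $w_\ell\ge0$ and each $C^\ell\in\mathbb R^{E\times E}$ is positive semidefinite. For unit weights, this is the mutual information between $L$ independent Gaussian fields with covariances $C^\ell$ and the data. Here reading $x$ is taken $N_x$ times and records every field with independent noise of variance one. Formula (4) also describes one field whose information is averaged over $L$ covariance models. The *signal-to-noise ratio is at most $s$* if $C^\ell(x,x)\le s$ for all $\ell$ and $x$, and $s=\infty$ means no restriction.

The robots are *identical* if the $Q_i$ are copies of one set of sites, the utility depends only on the sites, and all $q_x$ equal $q$.

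Instances list all actions and have rational data. The parameters $q$ and $s$ are fixed, and rational when finite. The *threshold* of a class of instances is the supremum of the $\beta$ for which some randomized polynomial-time algorithm returns $P$ with $\mathbb E\,\mathcal I(P)\ge\beta\mathcal I^*$ on every instance. **All upper bounds on thresholds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.** The algorithmic guarantees are unconditional.

**Remark 3.1.** Suppose it is NP-hard to distinguish $\mathcal I^*\ge\tau$ from $\mathcal I^*\le\beta\tau$ on instances with all $q_x=q$. Then the threshold is at most $\beta$. Indeed, an algorithm with a larger expected ratio exceeds $\beta\mathcal I^*$ by a fixed fraction of $\mathcal I^*$ with probability bounded below. The value of its output can be estimated by simulation, since $f(S_P)\le nr\mathcal I^*/q$. All our upper bounds are proved in this way. •

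## 4. Analysis of the objective function

We first show that Gaussian utilities are H-concave. We then compare their Poisson extensions with $\mathcal I$ in both directions.

### 4.1. Concavity properties

Consider one field of weight one, and write $C(x,y)=a_x^Ta_y$. Then $f(N)=\frac12\log\det M_N$, where $M_N=I+\sum_xN_xa_xa_x^T$. The posterior covariance $\Sigma_{xy}=a_x^TM_N^{-1}a_y$ is positive semidefinite, and $\Sigma_{xx}\le C(x,x)$. For integers $i,j\ge0$ and any $x,y$, equal or not, the matrix determinant lemma gives
$$f(N+ie_x+je_y)-f(N)=\tfrac12\log\big[(1+i\Sigma_{xx})(1+j\Sigma_{yy})-ij\,\Sigma_{xy}^2\big].\tag{5}$$

**Theorem 4.1.** *Every function of the form (4) is an H-concave utility. Moreover, the sequence $j\mapsto\Delta_xf(N+je_y)$ is convex for all $N$, $x$ and $y$.*

*Proof.* Both claims are preserved by nonnegative combinations, so consider one field. By (5), $\Delta_xf\ge0$. The matrix
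$$\rho_{xy}=\frac{\Sigma_{xy}}{\sqrt{(1+\Sigma_{xx})(1+\Sigma_{yy})}}$$
is positive semidefinite, and its entries lie in $(-1,1)$. By (5),
$$H_N(x,y)=\frac12\log(1-\rho_{xy}^2)=-\sum_{j\ge1}\frac{\rho_{xy}^{2j}}{2j}.$$
These entries are nonpositive. Every entrywise power of $\rho$ is positive semidefinite by the Schur product theorem, so $H_N$ is negative semidefinite.

For the second claim, put $c=\Sigma_{yy}$ and $b=c-\Sigma_{xy}^2/(1+\Sigma_{xx})\in[0,c]$. Then (5) gives
$$\Delta_xf(N+je_y)=\frac12\log(1+\Sigma_{xx})+\frac12\log\frac{1+jb}{1+jc}.$$
The second derivative of the last logarithm in $j$ is $c^2/(1+jc)^2-b^2/(1+jb)^2\ge0$. □

**Remark 4.2.** *(Gaussian information is not a sum of matroid ranks):* Every matroid on four elements is representable. Nonnegative combinations of their rank functions therefore obey Ingleton's inequality [20],
$$H_\emptyset(1,2)\ge H_{\{3\}}(1,2)+H_{\{4\}}(1,2)+H_\emptyset(3,4).$$
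Gaussian variables are known to violate it [21]. For an example of the form (4), let $C$ have diagonal entries $3$, with $C(1,2)=1/4$, $C(3,4)=0$, and all other entries $1$. The right-hand side is zero and the left-hand side is negative. Thus Theorem 4.1 does not follow from [16]. •

At high signal-to-noise ratio, Gaussian utilities approximate dimensions of spans.

**Lemma 4.3.** *Let $a^\ell_x$ be integer vectors, and put $g(S)=\sum_\ell w_\ell\dim\operatorname{span}\{a_x^\ell:x\in S\}$. For fixed $\varepsilon>0$, one can construct in polynomial time a Gaussian utility $f$ and an integer $s\ge2$ with $g(S)\le 2f(S)/\log s\le(1+\varepsilon)g(S)$ for all sets $S$.*

*Proof.* Let $\Theta=2+\sum_{\ell,x}\|a_x^\ell\|^2$ and $s=\Theta^{\lceil1/\varepsilon\rceil}$. Take $C^\ell$ to be $s$ times the Gram matrix of the $a^\ell_x$. Suppose a principal submatrix $G$ of that Gram matrix has rank $k$. Its nonzero eigenvalues are at most $\Theta-1$, and their product is a positive integer. Hence $s^k\le\det(I+sG)\le(s\Theta)^k$. □

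### 4.2. Comparison properties

Throughout this subsection, packets are separate. Let $\mathcal Y$ be the set of $y\in\mathbb R^Q_{\ge0}$ whose restriction to each $Q_i$ is a probability vector. Deployments are its vertices. Define
$$\theta_x=\frac{1-(1-q_x)^r}{r},\qquad z(y)_{(x,t)}=\theta_xy_x,\qquad\Psi(y)=\Phi_f(z(y)).$$
For $r=1$ we have $\theta_x=q_x$. The surrogate $\Psi$ is concave whenever $f$ is H-concave. We first show that rounding loses nothing against it.

**Proposition 4.4.** *Let $f$ be a utility. If the robots draw their actions independently according to $y\in\mathcal Y$, then $\mathbb E\,\mathcal I(P)\ge\Psi(y)$.*

*Proof.* Let $S_i$ be the set of readings delivered by robot $i$. Let $R_i$ be the part of an independent sample $\Pi_{z(y)}$ that belongs to robot $i$. When $S_i$ is nonempty, select one of its elements uniformly. The reading $(x,t)$, with $x\in Q_i$, is selected with probability $\theta_xy_x$. For each fixed multiset $N$, monotonicity and (1) give
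$$\mathbb Ef(N+S_i)\ \ge\ f(N)+\sum_{x\in Q_i}\sum_{t=1}^r\theta_xy_x\,\Delta_{(x,t)}f(N)\ \ge\ \mathbb Ef(N+R_i).\tag{6}$$
All the $S_i$ and $R_i$ are independent. Starting from $\sum_iR_i$, replace $R_i$ by $S_i$ one robot at a time, applying (6) conditionally on the other robots. □

Next we record that $\alpha(q,s)$ is nonincreasing in both arguments. By (3), $q\mapsto\mathbb E\log(1+s\Pi_q)$ is concave, and it vanishes at zero. This gives monotonicity in $q$. For $j\ge1$, the function $u\mapsto\log(1+j(e^u-1))$ is also concave and vanishes at zero. Taking $u=\log(1+s)$ shows that $\log(1+js)/\log(1+s)$ is nonincreasing in $s$. This ratio is at most $j$ and tends to one. Consequently,
$$\alpha(q,s)\downarrow\frac{1-e^{-q}}q\ge1-\frac q2\qquad\text{as }s\to\infty.\tag{7}$$

**Proposition 4.5.** *Let $f$ be a utility and $P$ a deployment.*

*(i) For every $r$, $\Psi(P)\ge(1-qr/2)\,\mathcal I(P)$.*

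*(ii) For $r=1$, $\Psi(P)\ge\alpha(q,\infty)\,\mathcal I(P)$.*

*(iii) For $r=1$ and a Gaussian utility with signal-to-noise ratio at most $s$, $\Psi(P)\ge\alpha(q,s)\,\mathcal I(P)$.*

*Proof.* A reading of a chosen action $x$ belongs to $S_P$ with probability $q_x$, and to the support of $\Pi_{z(P)}$ with probability $1-e^{-\theta_x}$. By $f\ge\bar f$, monotonicity and (2),
$$\Psi(P)\ge\min_x\frac{1-e^{-\theta_x}}{q_x}\ \mathcal I(P).$$
This proves (ii). Since $q_x-(r-1)q_x^2/2\le\theta_x\le q_x$, we also have $1-e^{-\theta_x}\ge q_x-rq_x^2/2$. This proves (i).

For (iii), it suffices to treat one field and finite $s$. Let $N_i$ be Poisson and $B_i$ Bernoulli, both of mean $q_{p_i}$, with all variables independent. Put $N_{<i}=\sum_{j<i}N_je_{p_j}$, and define $B_{<i}$ likewise. Given $N_{<i}$, the posterior variance $\sigma_i$ at $p_i$ is at most $s$. Telescoping, (5) and the monotonicity of $\alpha$ give
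$$\Psi(P)=\sum_i\mathbb E\,\tfrac12\log(1+N_i\sigma_i)\ \ge\ \alpha(q,s)\sum_iq_{p_i}\,\mathbb E\,\Delta_{p_i}f(N_{<i}).$$

A convex sequence $g$ satisfies $g(k)\ge g(0)+k(g(1)-g(0))$ for all integers $k\ge0$, so $\mathbb Eg(N_j)\ge\mathbb Eg(B_j)$. By Theorem 4.1, we may apply this to $\Delta_{p_i}f$ one coordinate at a time. It follows that $\mathbb E\,\Delta_{p_i}f(N_{<i})\ge\mathbb E\,\Delta_{p_i}f(B_{<i})$. Finally, telescoping gives $\sum_iq_{p_i}\mathbb E\,\Delta_{p_i}f(B_{<i})=\mathcal I(P)$. □

## 5. Characterization of the approximation thresholds

### 5.1. A coordination algorithm

Assume that packets are separate, and put
$$G=\max_{x\in Q}\ \theta_x\sum_{t=1}^rf(e_{(x,t)}).$$
The first inequality in (6), with $N=0$, shows that $G\le\mathcal I^*$. If $G=0$, every deployment is optimal. Otherwise, fix $\varepsilon\in(0,1)$ and set
$$\eta=\varepsilon/n,\qquad T=\lceil2n^2\varepsilon^{-2}\log(2|Q|)\rceil.$$
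Let $y^1$ be uniform on each $Q_i$. In rounds $j=1,\dots,T$, each robot $i$ does the following.

1. It samples its own coordinates of a fresh multiset $R^j\sim\Pi_{z(y^j)}$ and broadcasts them.
2. It computes $g^j_x=\theta_x\sum_t\Delta_{(x,t)}f(R^j)$ for each $x\in Q_i$.
3. It sets $y_x^{j+1}\propto y^j_x\exp(\eta g^j_x/G)$ on $Q_i$.

At the end, the team picks a common index $j\in\{1,\dots,T\}$ uniformly, and the robots draw their actions independently from $y^j$. For a Gaussian utility, step 2 needs only posterior variances at the robot's own sites. No physical measurements are taken during the computation.

**Proposition 5.1.** *If $f$ is H-concave, the output satisfies $\mathbb E\,\mathcal I(P)\ge\max_{\mathcal Y}\Psi-\varepsilon\mathcal I^*$.*

*Proof.* Let $y^*$ maximize $\Psi$. We have $0\le g^j_x\le G$. The regret bound for exponential weights [22, Theorem 2.2], applied to each robot and summed, gives
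$$\frac1T\sum_{j=1}^T\langle g^j,y^*-y^j\rangle\le nG\Big(\frac{\log|Q|}{\eta T}+\frac\eta8\Big)\le\varepsilon G.$$
By (3), the conditional expectation of $g^j$ given the earlier rounds is $\nabla\Psi(y^j)$. Concavity now yields $\Psi(y^*)-T^{-1}\sum_j\mathbb E\Psi(y^j)\le\varepsilon G$. Proposition 4.4 completes the proof. □

The algorithm runs in polynomial time for Gaussian utilities. The determinants are computed exactly. Approximating logarithms, exponentials and sampling probabilities to polynomially many bits costs at most a further $\varepsilon\mathcal I^*$.

### 5.2. The threshold for Gaussian fields

**Theorem 5.2.** *Let $q\in(0,1]$ and $s\in(0,\infty]$. For Gaussian utilities with $r=1$, any number of fields, and signal-to-noise ratio at most $s$, the threshold is $\alpha(q,s)$. The upper bound holds already for identical robots.*

*Proof.* Theorem 4.1 and Propositions 4.5 and 5.1 give the ratio $\alpha(q,s)-\varepsilon$ for every $\varepsilon>0$.

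By (7), it suffices to prove the upper bound for finite $s$. Take an instance of Theorem 2.2. Use $m$ identical robots, whose sites are the sets of the family. For each $u\in U$, introduce a field of weight $2/|U|$. It equals one Gaussian variable of variance $s$ at all sites containing $u$, and is zero elsewhere. If $K_u$ counts the delivered packets from sites containing $u$, then
$$\mathcal I(P)=\frac1{|U|}\sum_u\mathbb E\log(1+sK_u).$$
In the yes case, the partition has value $q\log(1+s)$.

In the no case, fix any $P$ and $t>0$. Mark each delivered packet independently with probability $1-e^{-t}$. The number $J$ of marked packets has mean $mq(1-e^{-t})$. Their sites cover at most the fraction $\min\{J/m,\ 1-e^{-J/m}+\varepsilon\}$ of $U$. Taking expectations and using Jensen's inequality,
$$\frac1{|U|}\sum_u\mathbb E\big(1-e^{-tK_u}\big)\le\min\Big\{t,\ 1-e^{-q(1-e^{-t})}+\varepsilon\Big\}.\tag{8}$$
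The right-hand side is at most $\mathbb E(1-e^{-t\Pi_q})+\sqrt{\varepsilon t}$. Integrate against $e^{-t/s}\,dt/t$ and use the identity
$$\log(1+sk)=\int_0^\infty(1-e^{-tk})\,e^{-t/s}\,\frac{dt}t.$$
This gives $\mathcal I(P)\le\mathbb E\log(1+s\Pi_q)+\sqrt{\pi\varepsilon s}$. Since $\varepsilon$ is arbitrary, Remark 3.1 completes the proof. □

Letting $t\to\infty$ in (8) bounds the expected covered fraction by $1-e^{-q}+\varepsilon$ in the no case, against $q$ in the yes case. We thus recover, in our model, a bound from [14]:
$$\text{the threshold for coverage functions is at most }(1-e^{-q})/q.\tag{9}$$

In the failure model of [1], exactly $k$ packets arrive. The objective $\mathcal I_{n,k}(P)$ is then the average of $f$ over the $k$-element subsets of $\{p_1,\dots,p_n\}$.

**Corollary 5.3.** *For the utilities of Theorem 5.2 and $k=\lceil qn\rceil$, the threshold for maximizing $\mathcal I_{n,k}$ is $\alpha(q,s)$.*

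*Proof.* Adding the robots in uniformly random order shows that $j\mapsto\mathcal I_{n,j}(P)$ is nondecreasing and concave. It vanishes at zero, so $|\mathcal I_{n,j}-\mathcal I_{n,k}|\le|j/k-1|\,\mathcal I_{n,k}$.

With all $q_x=q$, we have $\mathcal I=\mathbb E\,\mathcal I_{n,K}$ for $K\sim\operatorname{Bin}(n,q)$, and $\mathbb E|K-k|\le\sqrt k+1$. Hence $|\mathcal I-\mathcal I_{n,k}|\le2k^{-1/2}\mathcal I_{n,k}$ for every deployment. Approximation algorithms therefore transfer in both directions for large $n$. For bounded $n$, both problems can be solved by enumeration. □

The reduction above uses many fields. With one field, the loss still has the same order in $q$.

**Proposition 5.4.** *There is an absolute constant $c>0$ such that, for one field, $r=1$ and $s\ge1$, the threshold lies in $[1-q/2,\ 1-cq]$. The upper bound holds for identical robots.*

*Proof.* The lower bound follows from Theorem 5.2 and (7).

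For the upper bound, take an independent set instance from Theorem 2.3, with adjacency matrix $A$. Let $m$ identical robots choose among the vertices, with covariance $I+A/3$, which is positive semidefinite. An independent set of size $m$ gives $2\mathcal I=qm\log2$.

Suppose instead that all independent sets have size at most $(1-\delta)m$. In any deployment, pair robots at equal or adjacent vertices until no such pair remains. The unpaired robots occupy distinct vertices of an independent set, so there are at least $\delta m/2$ pairs. When both packets of a pair arrive, their determinant is at most $4-1/9$. By subadditivity of $f$,
$$2\mathcal I\le qm\log2-\frac{\delta m}2\,q^2\log\frac{36}{35}.\qquad\square$$

### 5.3. Performance of equilibria

A deployment is an *equilibrium* if no single robot can increase $\mathcal I$ by changing its action.

**Theorem 5.5.** *Let $r=1$ and $q<1$, and let $f$ be H-concave, for instance Gaussian. Every equilibrium $P$ satisfies*
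$$\mathcal I(P)\ge\frac{\mathcal I^*}{1-\log(1-q)}.$$
*For Gaussian utilities with $s=\infty$, the denominator cannot be replaced by a number below $1+q$.*

*Proof.* Put $\lambda(t)=-\log(1-t)$ and $z^P=\sum_i\lambda(q_{p_i})e_{p_i}$. Then $\mathcal I(P)=\Phi_{\bar f}(z^P)$ for every deployment, and $\Phi_{\bar f}$ is concave by Lemma 2.1.

For $x\in Q_i$, let $m_i(x)=\mathbb E\,\Delta_xf(S_P\setminus\{p_i\})$, and let $u_i=q_{p_i}m_i(p_i)$. The equilibrium condition says that $q_xm_i(x)\le u_i$. By (3) and submodularity,
$$\partial_x\Phi_{\bar f}(z^P)\le m_i(x),\qquad\partial_{p_i}\Phi_{\bar f}(z^P)=(1-q_{p_i})\,m_i(p_i).$$
Their power series show that $\lambda(t)/t$ increases and $(1-t)\lambda(t)/t$ decreases. The tangent inequality at $z^P$, evaluated at an optimal deployment, therefore gives
$$\mathcal I^*-\mathcal I(P)\le\sum_i\Big(\frac{\lambda(q)}q-\frac{(1-q)\lambda(q)}q\Big)u_i=\lambda(q)\sum_iu_i.$$
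By submodularity, $\sum_iu_i=\mathbb E\sum_{x\in S_P}[f(S_P)-f(S_P\setminus\{x\})]\le\mathcal I(P)$. This proves the bound.

For the last claim, take two robots with delivery probability $q$. Take targets $a_1,a_2$ of weight $1$ and $b_1,b_2$ of weight $w<q$. Robot $i$ covers either $\{a_i\}$ or $\{a_{3-i},b_i\}$. The first choices form a strict equilibrium because $1-q+w<1$. It has value $2q$, whereas the second choices have value $2q(1+w)$. Lemma 4.3 turns this into a Gaussian example with arbitrarily small relative error. Let $w\uparrow q$. □

### 5.4. H-concavity is necessary

Let $h$ be a nonzero, rational-valued, monotone submodular set function on $\{1,\dots,d\}$ with $h(\emptyset)=0$. A *copy* of $h$ is a function $S\mapsto h(\pi(S))$, where $\pi$ is a partial map from $Q$ to $\{1,\dots,d\}$. Let $\mathcal F(h)$ be the class of explicitly listed nonnegative rational combinations of copies. Some singleton has positive value under $h$, and maps onto that singleton show that $\mathcal F(h)$ contains the coverage functions.

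**Theorem 5.6.** *Consider instances with $r=1$, arbitrary action sets, and utility in $\mathcal F(h)$.*

*(i) If $h$ is H-concave, the threshold is $(1-e^{-q})/q$ for every $q\in(0,1]$.*

*(ii) Otherwise, there is $c_h>0$ such that the threshold is at most $1-c_h$ for every $q\in(0,1]$.*

*Proof.* The Hessian of a copy at $S$ has entries $H_{\pi(S)}(\pi(x),\pi(y))$, with zero rows and columns where $\pi$ is undefined. Copies therefore inherit H-concavity. Part (i) follows from Propositions 4.5(ii) and 5.1, together with (9).

For (ii), we use a direction of convexity to encode a binary choice at each vertex of a graph.

*Step 1) Parameters.* By Lemma 2.1(ii), there are a positive vector $z^0$ and an integer vector $v$ with
$$\kappa:=\tfrac12v^T\nabla^2\Phi_h(z^0)v>0.$$
Write $v=\sum_{j=1}^Jv_j$ with $v_j=\pm e_{\iota(j)}$, and put $A_{jj'}=\frac12v_j^T\nabla^2\Phi_h(z^0)v_{j'}$. Fix a rational $\gamma\in(0,\kappa/3]$. We will choose a large integer $W$ and then a small $\Lambda_0\in(0,1/2)$, both depending only on $h$. Implied constants depend only on $h$, and not on $q$, $W$ or $\Lambda_0$.

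Put $\lambda=-\log(1-q)$. If $\lambda>\Lambda_0$, then (9) already gives a bound below one that depends only on $\Lambda_0$. So assume $\lambda\le\Lambda_0$, and choose an integer $K$ with $\Lambda:=K\lambda\in[\Lambda_0,2\Lambda_0]$. All delivery probabilities will equal $q$.

Take a cut instance $(V,\mathcal E,m)$ from Theorem 2.3, without isolated vertices. Some cut always contains half the edges, so we may assume $m\ge|\mathcal E|/2\ge|V|/4$.

*Step 2) One copy of $h$ per vertex.* For each vertex $u$, create the following robots and a copy of $h$ defined on their actions.

- For each $l\le d$, create $\lceil z^0_l/\lambda\rceil$ robots with a single action, mapped to $l$.
- For each $j\le J$, create a group $(u,j)$ of $K$ robots with actions $+$ and $-$. The action with the sign of $v_j$ is mapped to $\iota(j)$. The other action is unmapped.

Let $\frac12+\xi_{u,j}$ be the fraction of group $(u,j)$ that chooses $+$. If $a$ chosen actions are mapped to $l$, then at least one of them delivers with probability $1-e^{-a\lambda}$. Hence the copy has expected value
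$$\Phi_h\Big(z^1+\Lambda\sum_j\xi_{u,j}v_j\Big),$$
where $z^1=z^0+O(\Lambda)$ does not depend on the deployment.

For each unmapped action $x$ of group $(u,j)$, add the coverage term $b_j\mathbf 1[x\in S]$. Choose the rational number $b_j\ge0$ so that $qKb_j$ is within $\Lambda^3$ of $\Lambda\,\partial_{\iota(j)}\Phi_h(z^1)$. These terms cancel the linear part of the Taylor expansion at $z^1$, up to $O(\Lambda^3)$. The third derivatives of $\Phi_h$ are bounded, so vertex $u$ contributes
$$\text{const}+\Lambda^2\,\xi_u^TA\,\xi_u+O(\Lambda^3).$$

*Step 3) Couplings.* Consider two groups with variables $\xi,\xi'$, and a sign $\sigma$. Introduce two coverage terms. One is covered by the $+$ actions of the first group and the $\sigma$ actions of the second. The other is covered by the remaining actions of the two groups. Their total expectation is
$$2-2e^{-\Lambda}\cosh\big(\Lambda(\xi+\sigma\xi')\big)=\text{const}-\Lambda^2(\xi+\sigma\xi')^2+O(\Lambda^3).$$
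Add this pair with weight $W$ and $\sigma=-$ between $(u,1)$ and each $(u,j)$, $j\ge2$. Add it with weight $\gamma$ and $\sigma=+$ between $(u,1)$ and $(u',1)$ for each edge $uu'$. For fixed $h$ and $q$, the instance has polynomial size. Uniformly over deployments,
$$\mathcal I=\text{const}+\Lambda^2F(\xi)+O(W\Lambda^3|V|),$$
where
$$F(\xi)=\sum_u\Big[\xi_u^TA\xi_u-W\sum_j(\xi_{u,j}-\xi_{u,1})^2\Big]-\gamma\sum_{uu'\in\mathcal E}(\xi_{u,1}+\xi_{u',1})^2.$$

*Step 4) The gap.* The entries of $A$ sum to $\kappa$, and $|\xi_{u,j}|\le\frac12$. Thus $\xi_u^TA\xi_u\le\kappa\xi_{u,1}^2+O(\|\xi_u-\xi_{u,1}\mathbf 1\|)$. Completing the square bounds each bracket by $\kappa\xi_{u,1}^2+O(1/W)$.

The degrees are at most three and $3\gamma\le\kappa$, so the function
$$\kappa\sum_u\xi_{u,1}^2-\gamma\sum_{uu'\in\mathcal E}(\xi_{u,1}+\xi_{u',1})^2$$
is convex in each variable. It has a maximizer with all $\xi_{u,1}=\pm\frac12$. Its maximum is therefore $\kappa|V|/4-\gamma|\mathcal E|+\gamma\operatorname{maxcut}$. The function $F$ attains this value when all groups of each vertex choose that vertex's side of a maximum cut. It follows that
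$$\mathcal I^*=\Gamma+\Lambda^2\Big(\gamma\operatorname{maxcut}+O\big((W^{-1}+W\Lambda)|V|\big)\Big),$$
where $\Gamma=O(W|V|)$ is a linear form in $|V|$ and $|\mathcal E|$ with coefficients independent of the graph.

Choose $W$, and then $\Lambda_0$, so that the error term inside the parentheses is at most $\gamma\delta|V|/16\le\gamma\delta m/4$ in absolute value. The bounds on $\mathcal I^*$ in the two cases of Theorem 2.3 then differ by at least $\Lambda_0^2\gamma\delta m/2$, and both are $O(Wm)$. Their ratio is bounded away from one independently of $q$. □

### 5.5. Several correlated readings

Finally, let each robot read the same fields $r$ times, for instance at successive instants of a spatiotemporal process. The correlations between readings are arbitrary.

**Theorem 5.7.** *Consider Gaussian utilities with any number of fields and $s=\infty$, and let $q\in(0,1]$.*

*(i) With $r$ separate readings, the threshold lies between $1-qr/2$ and $1-qr/2+(qr)^2/2$.*

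*(ii) With two bundled readings, the threshold is at most $1-c$ for an absolute constant $c>0$.*

*(iii) With bundled readings and unrestricted $r$, the threshold is $1-1/e$. The upper bound holds for identical robots.*

*Proof.* (i) The lower bound follows from Theorem 4.1 and Propositions 4.5(i) and 5.1. For the upper bound, take a coverage instance and let all $r$ readings of an action cover the same set. This is the coverage problem with delivery probability $q'=1-(1-q)^r$. By (9) and Lemma 4.3, the threshold is at most
$$(1-e^{-q'})/q'\le1-q'/2+q'^2/6.$$
Now use $qr-(qr)^2/2\le q'\le qr$.

(ii) In $\mathbb R^2\otimes\mathbb R^2$, consider the six planes $(1,t)\otimes\mathbb R^2$ and $\mathbb R^2\otimes(1,t)$, for $t=1,2,3$. Let $h$ assign to each set of planes the dimension of their sum. Then $-H_\emptyset(x,y)$ is the dimension of the intersection of planes $x$ and $y$. It equals $2$ on the diagonal, $0$ for distinct planes of one family, and $1$ across the families.

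For $v=(1,1,1,-1,-1,-1)$ we get $v^TH_\emptyset v=18-12>0$, so Theorem 5.6(ii) applies. Each plane is spanned by two integer vectors. By Lemma 4.3, every utility in $\mathcal F(h)$ is approximated arbitrarily well, up to scale, by a Gaussian utility with two bundled readings and one field per copy.

(iii) The expected utility is a monotone submodular function of the set of chosen actions, and the constraint is a partition matroid. The ratio $1-1/e-\varepsilon$ is therefore attainable [6, 7].

For the upper bound, take an instance of Theorem 2.2. Put $a=\lceil\varepsilon^{-2}\rceil$ and $b=\lceil a/q\rceil$, so that $a\le qb\le a+1$. There are $mb$ identical robots. Their sites are the pairs $(A,t)$, with $A$ in the family and $t\in\{1,\dots,b\}$. Let $v_t=(1,t,\dots,t^{a-1})$. Any $a$ of these vectors are linearly independent.

For each $u\in U$, take a copy of $(\mathbb R^a)^{\otimes D}$ and assign distinct tensor factors to the sets containing $u$. If $u\in A$, site $(A,t)$ reads the $r=a^{D-1}$ tensors that have $v_t$ in the factor of $A$ and standard basis vectors in the other factors. If $u\notin A$, it reads zero vectors.

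Given the delivered packets, let $V_A$ be the span of the $v_t$ received from sites $(A,t)$, and put $y_A=\dim V_A/a$. In the space of $u$, the orthogonal complement of the received tensors is the tensor product of the spaces $V_A^\perp$ and the unused factors. The total received dimension, divided by $a^D|U|$, is thus
$$Y=\frac1{|U|}\sum_{u\in U}\Big(1-\prod_{A\ni u}(1-y_A)\Big).$$
Products of this kind also underlie the oracle lower bounds of [23].

In the yes case, put one robot at every site $(A,t)$ with $A$ in the partition. For such $A$,
$$\mathbb E(1-y_A)=\frac{\mathbb E\,(a-\operatorname{Bin}(b,q))_+}{a}\le\frac{\sqrt{a+1}}a\le2\varepsilon.$$
Hence $\mathbb EY\ge1-2\varepsilon$.

In the no case, fix any deployment. Given the delivered packets, $Y$ is the expected fraction of $U$ covered by a random subfamily that contains each $A$ independently with probability $y_A$. Its size $J$ satisfies
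$$\mathbb EJ=\mathbb E\sum_Ay_A\le qmb/a\le m(1+1/a).$$
By Jensen's inequality,
$$\mathbb EY\le1-e^{-1-1/a}+\varepsilon\le1-1/e+2\varepsilon.$$
For fixed $q$ and $\varepsilon$, the numbers $a$, $b$ and $D$ are constants, so the construction has polynomial size. Lemma 4.3 and Remark 3.1 complete the proof. □

## 6. Conclusions

For Gaussian fields read once per robot, the deployment problem has a concave surrogate whatever the geometry of the sites. Optimizing it by a simple learning rule attains the threshold $\alpha(q,s)$ for an unrestricted number of fields. Among the classes generated by a fixed monotone submodular function, negative semidefinite discrete Hessians characterize those whose threshold tends to one as the links degrade.

Three questions remain. For a single known covariance, we have found the order of the loss in $q$ but not the exact threshold. Our hard instances use arbitrary covariances, so stationary kernels in fixed dimension may allow better ratios. Finally, our results concern mutual information, and they do not decide the clustering conjecture of [1] for the covering radius.

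## References

[1] J. Cortés, Deployment of an unreliable robotic sensor network for spatial estimation, Systems & Control Letters 61 (2012).

[2] P. Frasca, F. Garin, B. Gerencsér, J. M. Hendrickx, Optimal one-dimensional coverage by unreliable sensors, SIAM Journal on Control and Optimization 53 (2015). arXiv:1404.7711.

[3] A. Krause, C. Guestrin, Near-optimal nonmyopic value of information in graphical models, in: Proceedings of UAI, 2005.

[4] A. Krause, A. Singh, C. Guestrin, Near-optimal sensor placements in Gaussian processes: Theory, efficient algorithms and empirical studies, Journal of Machine Learning Research 9 (2008).

[5] G. L. Nemhauser, L. A. Wolsey, M. L. Fisher, An analysis of approximations for maximizing submodular set functions I, Mathematical Programming 14 (1978).

[6] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák, Maximizing a monotone submodular function subject to a matroid constraint, SIAM Journal on Computing 40 (2011).

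[7] A. Asadpour, H. Nazerzadeh, Maximizing stochastic monotone submodular functions, Management Science 62 (2016).

[8] D. Golovin, A. Krause, Adaptive submodularity: Theory and applications in active learning and stochastic optimization, Journal of Artificial Intelligence Research 42 (2011).

[9] A. Vetta, Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions, in: Proceedings of FOCS, 2002.

[10] M. Sviridenko, J. Vondrák, J. Ward, Optimal approximation for submodular and supermodular optimization with bounded curvature, Mathematics of Operations Research 42 (2017).

[11] M. Singh, W. Xie, Approximation algorithms for D-optimal design, Mathematics of Operations Research 45 (2020).

[12] K. M. Lee, S. Biedermann, R. Mitra, Optimal design for experiments with possibly incomplete observations, Statistica Sinica 28 (2018).

[13] R. White, C. Smith, D. Kouri, J. Ritchie, W. Aquino, T. Walsh, Robust optimal experimental design accounting for sensor failure, arXiv:2604.14497, 2026.

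[14] S. Barman, O. Fawzi, P. Fermé, Tight approximation guarantees for concave coverage problems, in: Proceedings of STACS, 2021. arXiv:2010.00970.

[15] S. Dudycz, P. Manurangsi, J. Marcinkowski, K. Sornat, Tight approximation for proportional approval voting, in: Proceedings of IJCAI, 2020.

[16] S. Dughmi, T. Roughgarden, Q. Yan, From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions, in: Proceedings of STOC, 2011. arXiv:1103.0040.

[17] U. Feige, A threshold of ln n for approximating set cover, Journal of the ACM 45 (1998).

[18] T. Ezra, M. Feldman, M. Schlesinger, On the (in)approximability of combinatorial contracts, in: Proceedings of ITCS, 2024. arXiv:2311.18425.

[19] P. Berman, M. Karpinski, On some tighter inapproximability results, in: Proceedings of ICALP, 1999.

[20] A. W. Ingleton, Representation of matroids, in: Combinatorial Mathematics and its Applications, Academic Press, 1971.

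[21] S. Shadbakht, B. Hassibi, On the entropy region of Gaussian random variables, arXiv preprint, 2011.

[22] N. Cesa-Bianchi, G. Lugosi, Prediction, Learning, and Games, Cambridge University Press, 2006.

[23] S. Dughmi, J. Vondrák, Limitations of randomized mechanisms for combinatorial auctions, in: Proceedings of FOCS, 2011.
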